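# ACCEPTANCE RATES OF CONTRACTIVE AUTOREGRESSIVE METROPOLIS CHAINS FOR NONNORMAL PRODUCT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

An autoregressive Metropolis chain generates its candidate by multiplying the current state by a matrix $b$ and adding an independent increment. This paper bounds what such chains can achieve when $\|b\|\le1$ and the target has independent coordinates with a common nonnormal density. For every increment distribution, the acceptance rate is at most $e^{-cD(b)}$, where $D(b)$ is an explicit sum over the entries of $b$ and $c>0$ depends only on the density. No moment or smoothness conditions are needed. The exponent has the correct order when $b$ is symmetric, the variance is finite and the log density has a bounded second derivative. If the fourth moment is finite, the spectral gap is at most a constant divided by $\sum b_{ij}^2$.

*Key words and phrases.* Metropolis–Hastings algorithm, autoregressive proposal, spectral gap, time reversibility, relative entropy.

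**1. Introduction.** Suppose a distribution $\pi$ on $\mathbb R^k$ is to be explored with the Metropolis–Hastings algorithm. One of the candidate generators described by Tierney [(1994), Section 2.3.5] is

$$Y=a+b(x-a)+Z,$$

where $x$ is the current state, $a$ is a vector, $b$ is a number or a matrix and $Z$ is drawn from a fixed distribution $f$. It is offered there as a compromise between the random walk chain, $b=1$, and the independence chain, $b=0$. The value $b=-1$ gives antithetic steps.

For normal targets the compromise works very well. With $0<b<1$ and suitable normal increments, no candidate is rejected and the spectral gap is $1-b$ in every dimension. This is the basis of the preconditioned Crank–Nicolson sampler for normal priors [Cotter, Roberts, Stuart and White (2013); Hairer, Stuart and Vollmer (2014)]. Norton and Fox (2016) treat matrix coefficients with normal increments, for normal targets and perturbations of them. By contrast, random walk chains with normal increments need on the order of $k$ steps for regular targets [Roberts, Gelman and Gilks (1997); Andrieu, Lee, Power and Wang (2024)].

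For other targets one might hope to recover the advantage by a good choice of $b$ and $f$. Exact reversibility of a nontrivial scalar autoregression forces normality [Weiss (1975); see Chan, Ho and Tong (2006) for multivariate linear processes], and samplers for nonnormal priors therefore use other devices [Hosseini (2019)]. Related characterizations of normality have stable versions [Mahvari and Kramer (2023)], including dimension-free ones for quantum states [Briët, Castro-Silva, Walter and Witteveen (2026); Iyer, O'Gorman, Parekh, Thompson and Zhao (2026)]. Such results show that a small defect in the symmetry forces approximate normality. But a Metropolis chain can tolerate a large defect, since it only has to accept a fixed fraction of its candidates. Moreover, when $b$ is dense and the coordinates of $Z$ are dependent, the problem does not split into one-dimensional problems, even if $\pi$ is a product.

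This paper gives a bound that holds for all increment distributions and all matrices with $\|b\|\le 1$, when $\pi$ has independent, identically distributed nonnormal coordinates. For a symmetric matrix and a symmetric marginal density, it says that the acceptance rate is at most

$$\exp\Big\{-c\sum_{i,j}b_{ij}^2\,(1-|b_{ij}|)\Big\}.$$

Section 2 defines the exponent in general, and Section 3 develops the entropy inequalities on which the proof rests. Section 4 proves the bound, shows that its order is attained for symmetric matrices and regular densities, and derives a bound on the spectral gap under a fourth moment condition. Section 5 gives some examples.

**2. Autoregressive chains.**

2.1. *Notation and definitions.* Throughout, $p$ is a probability density on $\mathbb R$ that is not normal, and $\pi(dx)=\prod_{i=1}^k p(x_i)\,dx$. The letter $p$ also denotes the corresponding distribution. We call $p$ symmetric if it is symmetric about some point. A translation only changes the increment distribution, so that point is taken to be 0, and $a$ is absorbed into $Z$.

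The Euclidean norm is $|\cdot|$, the operator norm is $\|b\|$, and $\|b\|_F^2=\sum b_{ij}^2$. A function of a real variable acts on vectors coordinatewise. We often use the fact that a matrix whose absolute row and column sums are at most $r$ has norm at most $r$.

We always assume that $\|b\|\le1$. When $p$ has finite variance, this is necessary for the candidate to have the same covariance matrix as the current state. The increment distribution $f$ can be any probability distribution on $\mathbb R^k$.

Let $\mu$ be the distribution of $(X,bX+Z)$ for independent $X\sim\pi$ and $Z\sim f$, and let $\mu^T$ be the distribution of the reversed pair. Let $M=\mu\wedge\mu^T$ be the largest measure below both. The Metropolis–Hastings acceptance probability is $dM/d\mu$ [Tierney (1998)]. If $f$ has a density, then $M$ has density

$$\min\{\pi(x)f(y-bx),\ \pi(y)f(x-by)\}.$$

The equilibrium *acceptance rate* and the *spectral gap* are

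$$A(b,f)=M(\mathbb R^{2k}),\qquad \operatorname{gap}(b,f)=\inf_u\frac{\int (u(y)-u(x))^2\,dM}{2\operatorname{Var}_\pi u},$$

with the infimum over nonconstant $u\in L^2(\pi)$.

2.2. *Matrices that need no rejections.* Let $\mathcal S$ be the set of symmetric matrices with at most one nonzero entry in each row, where that entry is 1 or, if $p$ is symmetric, $\pm1$. Given $S\in\mathcal S$, put $Z_i=0$ on the nonzero rows and draw the other $Z_i$ independently from $p$. Each coordinate is then kept, reflected, exchanged with another or drawn afresh, and $A(S,f)=1$.

To measure the distance from $b$ to $\mathcal S$, let

$$\theta(\beta)=\begin{cases}\beta^2(1-|\beta|),&\text{if $p$ is symmetric},\\ \beta^2(1-\beta),&\text{otherwise},\end{cases}$$

and define

$$d_{ij}=\theta(b_{ij})+(b_{ij}-b_{ji})^2,\qquad D=D(b)=\sum_{i,j}d_{ij}.$$

The row and column sums of $(d_{ij})$ are at most 6.

We round $b$ to a matrix $S=(s_{ij})$ as follows. Put $s_{ij}=1$ if $b_{ij}$ and $b_{ji}$ both exceed $3/4$. Put $s_{ij}=-1$ if $p$ is symmetric and both are below $-3/4$. Otherwise put $s_{ij}=0$. Since the rows of $b$ have length at most 1, $S\in\mathcal S$. Let $J$ index the nonzero rows of $S$, and let $\sigma$ be the involution of $J$ with $s_{i\sigma(i)}\ne0$. Set

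$$\varepsilon_i=1-|b_{\sigma(i)i}|\quad(i\in J),\qquad N_0=\sum_{i,j\notin J}b_{ij}^2,\qquad N_1=\sum_{i\in J}\varepsilon_i .$$

LEMMA 1. *If $s_{ij}=0$, then $b_{ij}^2\le64d_{ij}$. If $i\in J$, then $\varepsilon_i\le2d_{\sigma(i)i}$. Furthermore,*

$$\|b-S\|_F^2+N_1\le64D,\qquad D\le6N_0+27N_1 .$$

PROOF. Suppose $s_{ij}=0$. If $|b_{ij}|\le7/8$, or if $b_{ij}<0$ and $p$ is not symmetric, then $\theta(b_{ij})\ge b_{ij}^2/8$. Otherwise $|b_{ij}-b_{ji}|\ge1/8$. This proves the first claim. The second follows from $\theta(b_{\sigma(i)i})\ge9\varepsilon_i/16$, and summing gives the third.

The other entries in row $\sigma(i)$ have sum of squares at most $2\varepsilon_i$, and so do the other entries in column $i$. The positions with $s_{ij}=0$ therefore contribute at most $6(N_0+4N_1)$ to $D$. The remaining positions contribute at most $\sum_{i\in J}\{\varepsilon_i+(\varepsilon_i-\varepsilon_{\sigma(i)})^2\}\le3N_1$. □

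**3. Some entropy inequalities.**

3.1. *Accepted steps.* Write $H(\cdot\mid\cdot)$ for relative entropy and $\mathcal L$ for distribution. Define the *cost* of a pair $(X,Z)$ of random vectors in $\mathbb R^k$ as

$$H\big(\mathcal L(X,Z)\mid\pi\times\mathcal L(Z)\big).$$

Replacing $Z$ by a function of $Z$ cannot increase the cost. The next lemma removes $f$ from the problem.

LEMMA 2. *Suppose $A=A(b,f)>0$. Let $(X,Y)$ have distribution $M/A$, and put $Z=Y-bX$. Then $(X,Y)$ is exchangeable, and $(X,Z)$ has cost at most $\log(1/A)$.*

PROOF. The measure $M$ is symmetric. Since $M\le\mu$, the density of $(X,Z)$ with respect to $\pi\times f$ is at most $1/A$. The corresponding relative entropy is thus at most $\log(1/A)$, and it equals the cost plus $H(\mathcal L(Z)\mid f)$. □

3.2. *Centered sums.* Fix a bounded interval $\Lambda$ with $p(\Lambda)>0$. A function on $\mathbb R$ is *centered* if it is bounded, vanishes outside $\Lambda$ and has mean zero under $p$. A *centered sum* is a function $T(x,z)=\sum_{i=1}^kT_i(x,z)$ in which each $T_i$ is bounded and is centered as a function of $x_i$, for all values of the other arguments.

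If $x_i\in\Lambda$, let $\delta_iF(x,z)$ be the essential oscillation of $F$ as $x_i$ ranges over $\Lambda$. If $x_i\notin\Lambda$, let it be 0. Put

$$V_T=\sum_i\big\{(\delta_iT_i)^2+(\delta_iT)^2\big\}.$$

Given $(X,Z)$, define a process $X^t$ with $X^0=X$ as follows. Coordinates outside $\Lambda$ never move. Each coordinate in $\Lambda$ is redrawn from $p(\cdot\mid\Lambda)$ at the times of its own unit rate Poisson process. Freezing the large coordinates is what makes moment conditions unnecessary.

The following inequality is related to the concentration method of Chatterjee (2007). Its proof follows the decrease of entropy along a semigroup, as in Otto and Villani (2000).

LEMMA 3. *Suppose $(X,Z)$ has cost at most $L$. Then so does $(X^t,Z)$, and every centered sum satisfies*

$$|ET(X,Z)|^2\le2L\sup_{0\le t\le1}EV_T(X^t,Z).$$

PROOF. Let $R_i$ be the kernel that redraws coordinate $i$ if it lies in $\Lambda$. Under $\pi\times\mathcal L(Z)$, this is conditional expectation given the $\sigma$-algebra $\mathcal F_i$ that records everything except the position of $x_i$ within $\Lambda$.

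Let $H(t)$ be the cost of $(X^t,Z)$, and let $H_i(t)\ge0$ be the amount by which an application of $R_i$ reduces it. In a time interval of length $s$, the $i$th Poisson process fires once and no other fires with probability $se^{-ks}$. By convexity of relative entropy,

$$H(t+s)\le H(t)-se^{-ks}\sum_iH_i(t).$$

So $H$ is nonincreasing, and $\sum_iH_i(t)\le-H'(t)$ for almost all $t$.

By the chain rule, $H_i(t)$ is the mean relative entropy of the conditional distribution given $\mathcal F_i$. Pinsker's inequality, applied conditionally, and the Cauchy–Schwarz inequality give, for bounded $F$,

$$|E(F-R_iF)(X^t,Z)|\le\big\{E(\delta_iF)^2(X^t,Z)\big\}^{1/2}\{H_i(t)/2\}^{1/2}.$$

Let $e(t)=ET(X^t,Z)$, and let $v$ be the supremum in the lemma. Since $R_iT_i=0$,

$$e(t)=\sum_iE(T_i-R_iT_i)(X^t,Z),\qquad e'(t)=-\sum_iE(T-R_iT)(X^t,Z).$$

For almost all $t$, both are at most $\{-vH'(t)/2\}^{1/2}$ in absolute value. The result follows from $e(0)=\int_0^1\{e(t)-(1-t)e'(t)\}\,dt$ and $\int_0^1-H'(t)\,dt\le L$. □

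3.3. *Two families of centered sums.* In this subsection, constants $C$ depend only on $\Lambda$ and on the bounds assumed for the functions involved. They do not depend on $k$.

For the first family, let $B$ be a matrix with zero diagonal and $\|B\|\le2$, and put $w=Bx+z$. Let $G_1,\dots,G_k$ be functions on $\mathbb R^2$ that are centered in their first argument. Assume that they and their first three derivatives in the second argument have a common bound. Write

$$u_i(x,z)=G_i(x_i,w_i),\qquad G_i^*(s)=\sup_r|G_i(r,s)|.$$

LEMMA 4. *Suppose $(X,Z)$ has cost at most $L$. Let $W=BX+Z$, and let $\Gamma$ be a $k\times k$ matrix with $\|\Gamma\|\le2$. Then:*

(i) $E|\Gamma u(X,Z)|^2\le C(\|\Gamma\|_F^2+L)$, *and for this two derivatives suffice;*

(ii) $E|\Gamma(X^t-X)|^2\le C(\|\Gamma\|_F^2+L)$;

(iii) $\big|E\sum_iu_i(X,Z)\big|^2\le CL\big\{E\sum_i1_\Lambda(X_i)G_i^*(W_i)^2+\|B\|_F^2+L\big\}$.

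PROOF. For $v\in\mathbb R^k$, the function $T=\sum v_iu_i$ is a centered sum, because $w_i$ does not involve $x_i$. Let $u_i'=\partial_2G_i(x_i,w_i)$. We have $\delta_lT_l\le2|v_l|1_\Lambda(x_l)G_l^*(w_l)$. Taylor's formula in $x_l$, applied to the other terms, gives

$$\delta_lT\le2|v_l|1_\Lambda(x_l)G_l^*(w_l)+C\Big|\sum_iB_{il}v_iu_i'\Big|+C\sum_iB_{il}^2|v_i|. \tag{1}$$

The matrix $(B_{il}^2)$ has norm at most 4. So $V_T\le C_0|v|^2$ everywhere, for a constant $C_0$.

Fix $z$. Apply Lemma 3 with $Z$ equal to this constant and with $X$ drawn from the distribution proportional to $e^T\pi$. If $L'$ is the cost of that pair, then, as in Bobkov and Götze (1999),

$$\log\int e^{v\cdot u}\,d\pi=ET-L'\le(2C_0|v|^2L')^{1/2}-L'\le C_0|v|^2/2 .$$

Next we linearize the square with a standard normal vector $\zeta$, as in Hsu, Kakade and Zhang (2012). For $\lambda=1/(16C_0)$,

$$\int e^{\lambda|\Gamma u|^2}d\pi=E\int e^{\sqrt{2\lambda}\,\zeta\cdot\Gamma u}\,d\pi\le Ee^{\lambda C_0|\Gamma^T\zeta|^2}\le e^{2\lambda C_0\|\Gamma\|_F^2}.$$

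This holds for every $z$. Part (i) now follows from the entropy inequality $EF\le L+\log\int e^F\,d(\pi\times\mathcal L(Z))$.

For (ii), take $u_i=(x_i-m)1_\Lambda(x_i)$, where $m$ is the mean of $p(\cdot\mid\Lambda)$. Then $X^t-X=u(X^t)-u(X)$, and (i) applies to both terms.

For (iii), take all $v_i=1$ in (1) to obtain

$$V_T\le C\Big\{\sum_i1_\Lambda(x_i)G_i^*(w_i)^2+|B^Tu'|^2+\|B\|_F^2\Big\}.$$

Evaluate this at $(X^t,Z)$. The middle term is controlled by (i), applied to $u'$. In the first term, $1_\Lambda(X_i^t)=1_\Lambda(X_i)$, the $G_i^*$ are uniformly Lipschitz, and $w$ differs from $W$ by $B(X^t-X)$, which is controlled by (ii). Lemma 3 completes the proof. □

For the second family, let $g$ be centered, and let $h$ and its first three derivatives be bounded. Put $y=bx+z$. For a matrix $\Gamma=(\gamma_{ji})$, define

$$T(x,z)=\sum_ig(x_i)\sum_j\gamma_{ji}\,h(y_j-b_{ji}x_i). \tag{2}$$

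This is a centered sum, since $y_j-b_{ji}x_i$ does not involve $x_i$.

LEMMA 5. *If $\|\Gamma\|\le1$, then the sum (2) satisfies*

$$V_T\le C\Big\{|\Gamma g(x)|^2+|\Gamma^Th(y)|^2+\sum_{i,j}|\gamma_{ji}b_{ji}|\Big\}.$$

PROOF. Let $r_j=\sum_i|\gamma_{ji}b_{ji}|$ and $r_i'=\sum_j|\gamma_{ji}b_{ji}|$. By the Cauchy–Schwarz inequality, these numbers are at most 1. Since $h$ is Lipschitz and $\Lambda$ is bounded,

$$\delta_lT_l\le C\{|(\Gamma^Th(y))_l|+r_l'\}.$$

With $x$ and $z$ fixed, put

$$F_j(s)=\sum_i\gamma_{ji}g(x_i)h(y_j-b_{ji}x_i+s),\qquad a_j=|(\Gamma g(x))_j|+r_j .$$

Comparison with $(\Gamma g(x))_j\,h(y_j+s)$ shows that $|F_j'|$ and $|F_j''|$ are at most $Ca_j$ everywhere.

Now move $x_l$ by $s$ within $\Lambda$. The change in $T-T_l$ differs from $\sum_j\{F_j(b_{jl}s)-F_j(0)\}$ by at most $Cr_l'$, the difference coming from the terms with $i=l$. Thus

$$\delta_lT\le\delta_lT_l+Cr_l'+C\Big|\sum_jb_{jl}F_j'(0)\Big|+C\sum_jb_{jl}^2a_j .$$

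Both $b$ and $(b_{jl}^2)$ have norm at most 1. Squaring and summing over $l$ gives the result. □

**4. Bounds on performance.**

4.1. *The acceptance rate.* The main result needs no condition on the density $p$ other than nonnormality.

THEOREM 1. *Suppose $p$ is not normal. Then there is a constant $c>0$, depending only on $p$, such that*

$$A(b,f)\le e^{-cD(b)}$$

*for every $k$, every $k\times k$ matrix $b$ with $\|b\|\le1$ and every increment distribution $f$.*

PROOF. Suppose not. Then there is a sequence of triples $(k,b,f)$ with $A>0$ and $D>0$ along which $L=\log(1/A)$ satisfies $L/D\to0$. The symbols $o$ and $O$ refer to this sequence. Let $X$, $Y$ and $Z$ be as in Lemma 2. We will show that $N_0$ and $N_1$ are both $o(D)$, which contradicts Lemma 1.

*Step* 1: *Pairs of coordinates.* Consider the points

$$t_{ji}=\big(b_{ji},\,b_{ij},\,\mathcal L(X_i,Y_j)\big),$$

with the weak topology on the last component. For $\xi\sim p$, let

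$$t^0=(0,0,p\times p),\qquad t^\pm=\big(\pm1,\pm1,\mathcal L(\xi,\pm\xi)\big).$$

Let $\mathcal T$ consist of $t^0$, $t^+$ and, if $p$ is symmetric, $t^-$. We claim that, for every open set $\mathcal N$ containing $\mathcal T$,

$$\sum_{t_{ji}\notin\mathcal N}d_{ji}=o(D). \tag{3}$$

Let $\Delta_i$ be the $L^1$ distance between the density of $X_i$ and $p$. By exchangeability it is the same for $Y_i$. Since $\pi$ is a product, $\sum_iH(\mathcal L(X_i)\mid p)\le L$, and so $\sum\Delta_i^2\le2L$. By the Cauchy–Schwarz inequality,

$$\sum_{i,j} d_{ji}(\Delta_i+\Delta_j)=O(\sqrt{LD})=o(D).$$

Let $g$ be continuous with compact support and mean zero under $p$, and let $h$ be smooth with compact support. Choose $\Lambda$ to contain the support of $g$. In (2), take $\gamma_{ji}=\pm d_{ji}/6$ with arbitrary signs. Lemma 5 gives $V_T=O(D)$ uniformly, so $ET=o(D)$ by Lemma 3. With the appropriate signs, this says that

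$$\sum_{i,j}d_{ji}\,\big|E\,g(X_i)h(Y_j-b_{ji}X_i)\big|=o(D).$$

The transposed weights and exchangeability give the same statement for $E\,g(Y_j)h(X_i-b_{ij}Y_j)$.

Take a countable family of functions $g$ whose span is dense in the mean zero part of $L^1(p)$, and a countable measure determining family of functions $h$. Scale all of them to be bounded by 1, and list the pairs as $(g_m,h_m)$. Put

$$e_{ji}=\Delta_i+\Delta_j+\sum_m2^{-m}\Big\{\big|Eg_m(X_i)h_m(Y_j-b_{ji}X_i)\big|+\big|Eg_m(Y_j)h_m(X_i-b_{ij}Y_j)\big|\Big\}.$$

Then $\sum d_{ji}e_{ji}=o(D)$ by dominated convergence. If (3) fails, then along a subsequence we can select pairs with $t_{ji}\notin\mathcal N$ and $e_{ji}\to0$. The selected distributions are tight. Hence there is a limit point $(\beta,\beta',\mathcal L(\xi,\eta))\notin\mathcal N$ in which $\xi$ and $\eta$ both have density $p$, the variable $\omega=\eta-\beta\xi$ is independent of $\xi$, and $\xi-\beta'\eta$ is independent of $\eta$.

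The Darmois–Skitovich theorem states that if two linear forms in independent real variables are independent, then each variable with a nonzero coefficient in both is normal or constant [Kagan, Linnik and Rao (1973), Theorem 3.1.1]. Applied to $\beta\xi+\omega$ and $(1-\beta\beta')\xi-\beta'\omega$, it gives $\beta(1-\beta\beta')=0$. Similarly, $\beta'(1-\beta\beta')=0$.

If $\beta=\beta'=0$, the limit point is $t^0$. Otherwise $\beta=\beta'=\pm1$. The characteristic functions of $\beta\xi$ and $\beta\xi+\omega$ then have the same modulus, so $\omega$ is constant. If $\beta=1$, the constant must be 0. If $\beta=-1$, then $p$ is symmetric about $\omega/2$, and again $\omega=0$. In every case the limit point lies in $\mathcal T$. This contradiction proves (3).

If $s_{ji}=0$, then $t_{ji}$ stays away from all points of $\mathcal T$ except $t^0$. If $s_{ji}=\pm1$, it stays away from all except $t^\pm$. Put $\tilde Y=SY$. For every bounded continuous $\chi$, it follows from (3) and Lemma 1 that

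$$\sum_{s_{ji}=0}d_{ji}\Big\{|b_{ji}|+\Big|E\chi(X_i,Y_j)-\int\chi\,d(p\times p)\Big|\Big\}=o(D), \tag{4}$$

$$\sum_{i\in J}\varepsilon_i\Big\{\varepsilon_i+\Big|E\chi(X_i,\tilde Y_i)-\int\chi(x,x)p(x)\,dx\Big|\Big\}=o(D). \tag{5}$$

*Step* 2: *Entries near* 0. On smooth functions $u$ with compact support, the three functionals $\int up$, $\int xup$ and $\int u'p$ are linearly independent. Indeed, a relation among them means that $c_3p'=(c_1+c_2x)p$ in the sense of distributions. If $c_3\ne0$, this makes $p$ normal, and if $c_3=0$, it forces $c_1=c_2=0$. We can therefore choose smooth $g$ and $h$ with compact support and mean zero under $p$ such that

$$\int xg\,p=\int h'p=1,\qquad\int xh\,p=\int g'p=0 .$$

If $p$ is symmetric, replace $g$ and $h$ by their odd parts, which have the same properties. Let $\Lambda$ contain both supports.

Let $b^0$ be $b$ with the rows and columns in $J$ set to zero, and use $\Gamma=b^0$ in (2). We bound the three terms in Lemma 5 at $(X^t,Z)$. The last is at most $N_0=O(D)$. The first has expectation $O(D)$ by Lemma 4(i). For the second, put $Y^t=bX^t+Z$. Only coordinates of $Y^t$ outside $J$ enter, so

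$$|\Gamma^Th(Y^t)|\le|\Gamma^Th(Y)|+C\,|(I-S^2)b(X^t-X)| .$$

Since $Y$ has the same distribution as $X$, the first term on the right has mean square $O(D)$ by Lemma 4(i). So does the second, by Lemma 4(ii), because $\|(I-S^2)b\|_F^2\le64D$. Lemma 3 now gives $ET=o(D)$.

By Taylor's formula,

$$ET=\sum\gamma_{ji}Eg(X_i)h(Y_j)-\sum\gamma_{ji}b_{ji}\,EX_ig(X_i)h'(Y_j)+O\Big(\sum|\gamma_{ji}|b_{ji}^2\Big).$$

For $i,j\notin J$, both $b_{ji}^2$ and $b_{ij}^2$ are $O(d_{ji})$. Therefore (4) yields

$$\sum_{i,j}b^0_{ji}\,Eg(X_i)h(Y_j)=N_0\int xg\,p\int h'p+o(D)=N_0+o(D).$$

The same argument, with $\Gamma=(b^0)^T$ and with $g$ and $h$ interchanged, yields

$$\sum_{i,j}b^0_{ij}\,Eh(X_i)g(Y_j)=\Big(\sum_{i,j} b^0_{ij}b^0_{ji}\Big)\int xh\,p\int g'p+o(D)=o(D).$$

The two left sides are equal by exchangeability. Hence $N_0=o(D)$.

*Step* 3: *Entries near* $\pm1$. Here we use an antisymmetric function of the exchangeable pair, in the manner of Stein (1986). Put $\varphi=h-g$, so that

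$$\int\varphi p=0,\qquad\int\varphi'p=1,\qquad\int x\varphi p=-1 .$$

The function $\rho(w)=\int\varphi(x+w/2)p(x)\,dx$ has $\rho(0)=0$ and $\rho'(0)=1/2$. Choose a smooth even function $\kappa$ with $0\le\kappa\le1$ and $\kappa(0)=1$, supported on an interval so short that $w\rho(w)\ge w^2/4$ there. Define

$$\Phi(x,y)=(y-x)\,\kappa(y-x)\,\varphi\Big(\frac{x+y}2\Big),$$

and enlarge $\Lambda$ so that $\Lambda\times\Lambda$ contains the support of $\Phi$.

This function is antisymmetric. If $p$ is symmetric, it also satisfies $\Phi(-x,-y)=\Phi(x,y)$. For $i\in J$, exchangeability shows that $(X_i,\tilde Y_i)$ has the same distribution as $s_{i\sigma(i)}(\tilde Y_{\sigma(i)},X_{\sigma(i)})$. Hence

$$\sum_{i\in J}E\Phi(X_i,\tilde Y_i)=0 .$$

Let $B$ be $Sb$ with its diagonal removed, and let $W=BX+SZ$. Then $\|B\|\le2$, $\|B\|_F^2\le2N_1$, and $X_i+W_i=\tilde Y_i+\varepsilon_iX_i$ for $i\in J$. Expand $\Phi$ in its second argument, and apply (5) with $\chi(x,y)=x\,\partial_2\Phi(x,y)$. Since $\chi(x,x)=x\varphi(x)$, we obtain

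$$\sum_{i\in J}E\Phi(X_i,X_i+W_i)=-N_1+o(D). \tag{6}$$

On the other hand, the function

$$G(x,w)=\Phi(x,x+w)-\frac{1_\Lambda(x)}{p(\Lambda)}\,w\kappa(w)\rho(w)$$

is centered in $x$ and has bounded derivatives in $w$. It also satisfies $G^*(w)^2\le Cw^2\kappa(w)$. Put

$$Q=\sum_{i\in J}E\,1_\Lambda(X_i)W_i^2\kappa(W_i).$$

Apply Lemma 4(iii) to the pair $(X,SZ)$, with $G_i=G$ for $i\in J$ and $G_i=0$ otherwise. It shows that the left side of (6) is at least

$$\frac Q4-C\sqrt{L(Q+D)}\ \ge\ -C^2L-C\sqrt{LD}.$$

The right side is $o(D)$, so $N_1=o(D)$. This completes the proof. □

Together with Lemma 1, the theorem shows that the matrices of Section 2.2 account for all usable chains, up to an error that does not grow with the dimension.

COROLLARY 1. *If $\|b\|\le1$ and $A(b,f)\ge\alpha>0$, then $\|b-S\|_F^2\le(64/c)\log(1/\alpha)$ for some $S\in\mathcal S$.*

The bound also carries over from a product prior to a posterior distribution with a bounded likelihood.

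COROLLARY 2. *If $\pi'$ is a probability distribution with $\pi'\le R\pi$ and $\|b\|\le1$, then the autoregressive Metropolis chain for $\pi'$ has acceptance rate at most $Re^{-cD(b)}$.*

PROOF. Replacing $\pi$ by $\pi'$ replaces $\mu$ and $\mu^T$ by measures below $R\mu$ and $R\mu^T$. □

4.2. *Attaining the bound.* For symmetric matrices and regular densities, the exponent in Theorem 1 can be improved by at most a constant factor.

THEOREM 2. *Suppose $p=e^{-U}$ has variance $\tau^2<\infty$, and $U$ is twice continuously differentiable with $|U''|\le K$. Then for every symmetric $b$ with $\|b\|\le1$ there is an increment distribution $f$ such that*

$$A(b,f)\ge\tfrac12\exp\{-8(K\tau^2-1)D(b)\}.$$

*If $\|b\|<1$, then $f$ has a density.*

PROOF. We may assume that $p$ has mean 0 and variance 1. Integration by parts gives $\int U'p=0$ and $\int xU'p=1$. In particular, $1=\int x\{U'(x)-U'(0)\}p\le K$.

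Let $\xi$ have independent coordinates that are standard normal on $J$ and have density $p$ outside $J$. Put $r=(I-b^2)^{1/2}$ and $Z=r\xi$. Let $\nu$ be the distribution of $\zeta=(X,\xi)$, where $X\sim\pi$ is independent of $\xi$, and write its density as $e^{-\mathcal U}$. Consider the orthogonal involutions [Halmos (1950)]

$$O_b=\begin{pmatrix}b&r\\ r&-b\end{pmatrix},\qquad O_S=\begin{pmatrix}S&I-S^2\\ I-S^2&-S\end{pmatrix}.$$

The second preserves $\nu$. Let $\nu'$ be the image of $\nu$ under the first. The map $(x,\xi)\mapsto(x,bx+r\xi)$ carries $\nu$ to $\mu$ and $\nu'$ to $\mu^T$. So $A(b,f)$ is at least the mass of $\nu\wedge\nu'$, which is at least $\frac12e^{-H(\nu\mid\nu')}$ [Tsybakov (2009), Lemma 2.6].

Put $\Delta=O_bO_S-I$. Orthogonality gives $\|\Delta\|_F^2=-2\operatorname{tr}\Delta$. Since $E\nabla\mathcal U(\zeta)\zeta^T=E\zeta\zeta^T=I$, Taylor's formula gives

$$H(\nu\mid\nu')=E\{\mathcal U(\zeta+\Delta\zeta)-\mathcal U(\zeta)\}\le\operatorname{tr}\Delta+\frac K2\|\Delta\|_F^2=-(K-1)\operatorname{tr}\Delta .$$

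Finally, $r\ge I-b^2$, so

$$-\operatorname{tr}\Delta=2N_1+2\sum_{j\notin J}(1-r_{jj})\le2N_1+2\sum_{j\notin J}\sum_ib_{ji}^2\le8D .$$

The last step uses Lemma 1 for $N_1$, and the fact that a symmetric $b$ has $b_{ji}^2\le4\theta(b_{ji})$ whenever $s_{ji}=0$. □

4.3. *Rates of convergence.* Theorem 1 leaves open the possibility that a matrix close to $\mathcal S$ produces large moves in the coordinates it retains. The next result excludes this.

THEOREM 3. *Suppose $p$ is not normal and has a finite fourth moment. Then there is a constant $C$, depending only on $p$, such that*

$$\operatorname{gap}(b,f)\le\frac{C}{\|b\|_F^2}$$

*for every $k$, every nonzero $b$ with $\|b\|\le1$ and every increment distribution $f$.*

PROOF. Assume that $p$ has mean 0 and variance 1. Let $P=S^2$, the projection on the coordinates in $J$, and let $F=Pb-S$. Then $\|F\|_F^2\le64D$ and $\operatorname{tr}SF=-N_1$. For any matrix $\Gamma$, independence of the coordinates gives

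$$\int(x^T\Gamma x)^2\,d\pi\le(\operatorname{tr}\Gamma)^2+C\|\Gamma\|_F^2 .$$

By the Cauchy–Schwarz inequality and Theorem 1,

$$\int\big\{|x^TSFx|+|Fx|^2\big\}\,dM\le CA^{1/2}(1+D)\le C. \tag{7}$$

Write $z=y-bx$ and $w=Py-Sx=Pz+Fx$. The quantity $q=\int|w|^2\,dM$ is finite, since both margins of $M$ are below $\pi$. Symmetry of $M$ gives $\int|Py|^2dM=\int|Sx|^2dM$, and so

$$q=-2\int Sx\cdot Pz\,dM-2\int x^TSFx\,dM .$$

Under $\mu$, the vectors $x$ and $z$ are independent, so $\int(Sx\cdot Pz)^2|Pz|^{-2}\,d\mu\le1$, with $0/0=0$. Since $M\le\mu$, it follows that

$$\Big|\int Sx\cdot Pz\,dM\Big|\le\Big(\int|Pz|^2\,dM\Big)^{1/2}\le q^{1/2}+C .$$

With (7), this gives $q\le2q^{1/2}+C$. Thus $q$ is bounded by a constant depending only on $p$.

For $i\in J$, let $u_i(x)=|x_i|+|x_{\sigma(i)}|$. Its variance is at least $2\operatorname{Var}_\pi|x_1|>0$, and $|u_i(y)-u_i(x)|\le|w_i|+|w_{\sigma(i)}|$. Summing over $i\in J$ in the definition of the gap gives $|J|\operatorname{gap}(b,f)\le C$. The indicator of a set of probability $1/2$ gives $\operatorname{gap}(b,f)\le2A\le2e^{-cD}$. Since $\|b\|_F^2\le2|J|+128D$, the theorem follows. □

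**5. Some examples.** Let $p$ be the logistic density. It is symmetric and satisfies the conditions of all three theorems.

For a scalar coefficient $b\in[-1,1]$, we have $D=kb^2(1-|b|)$. As $k\to\infty$, the best possible acceptance rate therefore stays away from 0 if and only if $kb^2(1-|b|)$ stays bounded. Either $|b|$ is at most of order $k^{-1/2}$, or $1-|b|$ is at most of order $k^{-1}$. In the second case, Theorem 3 limits the spectral gap to the random walk order $1/k$. For fixed $0<|b|<1$, the acceptance rate and the gap are exponentially small in $k$, whatever the increments.

Tierney (1994) also suggests exploiting axial symmetries. Let $b=I-2P$, where $P$ is an orthogonal projection of rank $m$ whose diagonal entries are at most $1/8$. This reflection preserves the normal distribution with the same mean and covariance as $\pi$. However, $9m/8\le D(b)\le6m$. The best acceptance rate for $\pi$ thus lies between $\frac12e^{-Cm}$ and $e^{-cm}$, for all $k$.

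Finally, the order in Theorem 3 is attained for each integer value $m\le k$ of $\|b\|_F^2$. Let $b$ be the projection on the first $m$ coordinates. Let $Z$ add a standard normal increment to one of these, chosen at random, and draw the other $k-m$ coordinates independently from $p$. The one-dimensional random walk chain for $p$ is geometrically ergodic [Mengersen and Tweedie (1996)]. Being reversible, it has a gap $\lambda>0$ [Roberts and Rosenthal (1997)]. By the product structure, the $k$-dimensional chain has gap at least $\min\{1,\lambda/m\}$.

**6. Conclusions.** For targets with independent, identically distributed nonnormal coordinates, contractive autoregressive chains offer little between the random walk and the independence chain. A fixed acceptance rate confines $b$ to within a bounded Frobenius distance of a matrix that keeps, reflects, exchanges or discards individual coordinates. If the fourth moment is finite, the inverse spectral gap is at least proportional to the number of coordinates that are not discarded. No choice of increment distribution changes this.

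Several questions remain. The constant $c$ in Theorem 1 comes from a compactness argument and is not explicit. The matching construction in Theorem 2 covers only symmetric matrices and regular densities. Matrices of norm greater than 1 are not treated, and dependent targets are covered only through the comparison in Corollary 2.
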